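# Least favourable directions in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Livingstone, Faulkner and Roberts showed that Hamiltonian Monte Carlo is not geometrically ergodic if the target is heavy-tailed in every direction, or if the composite gradient is superlinear in every direction and four side conditions hold. For targets with mixed tails they conjectured that the least favourable region decides convergence. We show that superlinear growth along a single sequence of points rules out geometric ergodicity, except at finitely many step-sizes for each number of leapfrog steps. This holds under a doubling condition on the kinetic energy whenever both energies are definable in an o-minimal structure, as are all those built from algebraic operations, exponentials and logarithms. A strongly log-concave example shows that exceptional step-sizes do occur. We also give a single-sequence result for heavy tails, and remove the oscillation and energy-error conditions from the original theorem. If the superlinear growth occurs on sets of infinite volume and the number of steps is bounded, no polynomial rate is possible either. On Neal's funnel the error after $n$ iterations is then at least $\exp\{-C(\log\log n)^2\}$.

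## 1. Introduction

Hamiltonian Monte Carlo samples from a density proportional to $\exp\{-U(x)\}$. It draws a momentum with density proportional to $\exp\{-K(p)\}$, follows a leapfrog approximation to Hamilton's equations, and accepts or rejects the end point (Neal, 2011). Far from the centre of the target, the size of a leapfrog step is governed by the composite gradient $\nabla K\circ\nabla U(x)$. This quantity was introduced by Livingstone, Faulkner & Roberts (2019), referred to below as LFR.

Proposition 1 of LFR gives two obstructions to geometric ergodicity. The first is that $\|\nabla U(x)\|\to0$ as $\|x\|\to\infty$. The second is that $\|\nabla K\circ\nabla U(x)\|/\|x\|\to\infty$, together with four side conditions. One limits the oscillation of $\|\nabla U\|$, one requires the energy error to diverge whenever a trajectory does, and two concern the scaling and monotonicity of $\nabla K$. Both obstructions must hold in every direction. The authors conjecture that for mixed tails the least favourable region dictates convergence.

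Other work on this question concerns Gaussian momenta. Roberts & Tweedie (1996b) treat a single leapfrog step, and Livingstone, Betancourt, Byrne & Girolami (2019) treat several. Gruffaz et al. (2026) correct the earlier light-tailed argument and extend it to No-U-Turn samplers, covering in particular the potentials that equal $c\|x\|^\alpha$ outside a compact set with $\alpha\notin(1,2]$. Sufficient conditions are given by Durmus et al. (2020). We know of no general result for targets that are stiff in only some directions, such as Poisson regression posteriors or hierarchical funnels. The difficulty is that a trajectory thrown out of a stiff region may pass through a benign one and return with little energy error.

Our main finding is that such returns can restore geometric ergodicity, but only at exceptional step-sizes. For energies definable in an o-minimal structure, these step-sizes form a finite set for each trajectory length. At every other step-size, the limit in the second obstruction can be replaced by a limit superior. When the full limit is infinite, we need no definability, exclude no step-size, and drop the oscillation and energy-error conditions. In the first obstruction it is enough that $U$ is sublinear along one sequence, under a mild local condition. We also bound the rate of convergence from below by the mass of the stiff region, and show that the bound has the correct exponent for the power family studied by LFR.

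### 1.1 Setup, notation and assumptions

The functions $U,K:\mathbb R^d\to[0,\infty)$ are continuously differentiable and $K$ is even. The probability measures $\pi$ and $\nu$ have densities proportional to $e^{-U}$ and $e^{-K}$, and $H(x,p)=U(x)+K(p)$. An $L$-step *trajectory* with step-size $\varepsilon>0$ is a solution of

$$
p_{j+1/2}=p_j-\tfrac{\varepsilon}{2}\nabla U(x_j),\qquad x_{j+1}=x_j+\varepsilon\nabla K(p_{j+1/2}),\qquad p_{j+1}=p_{j+1/2}-\tfrac{\varepsilon}{2}\nabla U(x_{j+1}) \tag{1}
$$

for $j=0,\dots,L-1$.

From the state $x_0$, the algorithm independently draws $p_0\sim\nu$ and $L\sim\Psi$, where $\Psi$ is a fixed distribution on the positive integers. It moves to $x_L$ with probability $1\wedge\exp\{H(x_0,p_0)-H(x_L,p_L)\}$ and otherwise stays at $x_0$. Its kernel $P$ is $\pi$-reversible. We write $a_L(x_0)$ for the acceptance probability averaged over $p_0$, and set $a=\sum_L\Psi(L)a_L$. These functions are continuous by dominated convergence.

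The chain is *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|_{TV}\le V(x)\rho^n$ for some $\rho<1$ and some $\pi$-almost everywhere finite $V$. We use the notation

$$
g(x)=\|\nabla U(x)\|,\qquad G(x)=\frac{\|\nabla K\circ\nabla U(x)\|}{1+\|x\|},\qquad \psi(s)=1+\max_{\|p\|\le s}\|\nabla K(p)\|,\qquad \kappa(s)=s\psi(s).
$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. General observations

Since $\pi$ has no atoms, $\|P^n(x,\cdot)-\pi\|_{TV}\ge\{1-a(x)\}^n$. As $a$ is continuous, it follows as in Roberts & Tweedie (1996a) that

$$
\text{geometric ergodicity implies}\quad \inf_x a(x)>0. \tag{2}
$$

At equilibrium, accepted $L$-step moves have density proportional to $e^{-H(x_0,p_0)}\wedge e^{-H(x_L,p_L)}$. The map $(x_0,p_0)\mapsto(x_L,p_L)$ preserves Lebesgue measure. Hence, if every $L$-step trajectory with $x_0\in S$ has $(x_0,p_0)\in W$ or $(x_L,p_L)\in W$, then

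$$
\int_S a_L\,d\pi\le 2(\pi\otimes\nu)(W). \tag{3}
$$

We therefore need not show that trajectories explode. It is enough that one of their two end momenta is large. Our results on stiff targets follow from the inequality

$$
\|p_0\|\vee\|p_L\|\ge c\,g(x_0)\qquad\text{whenever } G(x_0)\ge B. \tag{4}
$$

To prove (4) without knowing where a trajectory goes, we use the variational form of the leapfrog method (Marsden & West, 2001). Define

$$
\mathcal E=\sum_{j=0}^{L-1}\Big\{K(p_{j+1/2})+\frac{U(x_j)+U(x_{j+1})}{2}\Big\},\qquad 
\mathcal A=\sum_{j=0}^{L-1}p_{j+1/2}^T(x_{j+1}-x_j)-\varepsilon\mathcal E .
$$

At a solution of (1), the derivatives of $\mathcal A$ in each $p_{j+1/2}$ and each interior $x_j$ vanish. Those in $x_0$, $x_L$ and $\varepsilon$ equal $-p_0$, $p_L$ and $-\mathcal E$. Along any $C^1$ family of trajectories in which the step-size may vary, we thus have

$$
d\mathcal A=p_L^T\,dx_L-p_0^T\,dx_0-\mathcal E\,d\varepsilon. \tag{5}
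$$

If the end momenta were much smaller than the intermediate ones for a whole interval of step-sizes, the last term would dominate the integral of (5) around a suitable closed loop. That integral is zero, and this is the source of Proposition 2 below.

## 3. The composite gradient

### 3.1 Geometric convergence

We use one condition on the potential for heavy tails, and one on the kinetic energy for light tails.

**Condition 1.** For every $t<\infty$, $\ \sup\{g(y):\|y-x\|\le1,\ g(x)\le t\}<\infty$.

**Condition 2.** There is a $D<\infty$ such that $1+\|\nabla K(q)\|\le D\{1+\|\nabla K(p)\|\}$ whenever $\|q\|\le2\|p\|$.

Condition 1 holds if $\nabla U$ is bounded or uniformly continuous. We say that $K$ has *order* $\beta\ge1$ if $1+\|\nabla K(p)\|$ lies between two positive multiples of $(1+\|p\|)^{\beta-1}$. Every such $K$ satisfies Condition 2. This covers the quadratic kinetic energy with any mass matrix, and the exponential power, relativistic and relativistic power choices considered by LFR.

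**Definition 1.** Fix an o-minimal structure on the real field (van den Dries, 1998). A set or function is *tame* if it is definable in this structure, with real parameters allowed.

By Wilkie (1996), the structure can be chosen to contain every function obtained by finitely many arithmetic operations, real powers, exponentials, logarithms and case distinctions given by inequalities.

**Definition 2.** For a trajectory write $r=\max_j\|p_{j+1/2}\|$. A step-size $\varepsilon$ is *resonant for $L$* if there is a sequence of $L$-step trajectories with this step-size along which

$$
r\to\infty,\qquad \|x_0\|\le\psi(r),\qquad (\|p_0\|\vee\|p_L\|)/r\to0 .
$$

The next two statements form our main result.

**Proposition 1.** *The chain is not geometrically ergodic in any of the following cases.*

*(i) Condition 1 holds and $\liminf_{\|x\|\to\infty}U(x)/\|x\|=0$.*

*(ii) Condition 2 holds and $\lim_{\|x\|\to\infty}G(x)=\infty$.*

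*(iii) Condition 2 holds, $U$ and $K$ are tame, $\limsup_{\|x\|\to\infty}G(x)=\infty$, and $\varepsilon$ is not resonant for any $L$ in the support of $\Psi$.*

**Proposition 2.** *Suppose that Condition 2 holds, $U$ and $K$ are tame, and $\nabla K$ is unbounded. Then for each $L$ only finitely many step-sizes are resonant.*

If $G$ is unbounded then so is $\nabla K$. Part (iii) therefore excludes finitely many step-sizes when $\Psi$ has bounded support, and countably many otherwise. It needs no convexity, symmetry or growth bound for $U$.

Proposition 2 is modelled on the theorem that a tame function has finitely many asymptotic critical values (Kurdyka et al., 2000; D'Acunto, 2000), with the step-size in the role of the critical value. We prove it directly from (5).

**Remark 1.** Parts (i) and (ii) contain Proposition 1 of LFR. If $g\to0$, then $g$ is bounded and $U(x)=o(\|x\|)$, so (i) applies.

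In the light-tailed case, their monotonicity condition gives $|\nabla K(p)|=k(|p|)$ for a nondecreasing $k$, where $|\cdot|$ is the Euclidean or the maximum norm. Since $|\nabla U|$ takes all large values, their scaling condition with factor $1/2$ gives $k(2s)\le Ck(s)$ for large $s$. This implies Condition 2, so (ii) applies. Their oscillation and energy-error conditions are not used.

When growth is fast in every direction, there is also an explicit threshold that needs no condition on $K$. Let $\psi_-(s)=\inf_{\|p\|\ge s}\|\nabla K(p)\|$.

**Proposition 3.** *Suppose that for some $\delta\in(0,\varepsilon/2)$ and $R<\infty$,*

$$
\varepsilon\,\psi_-\{\delta g(x)\}>2\|x\|\qquad\text{whenever }\|x\|\ge R. \tag{6}
$$

*Then the chain is not geometrically ergodic for any $\Psi$.*

For $K(p)=\|p\|^2/2$, condition (6) holds when $\liminf_{\|x\|\to\infty} g(x)/\|x\|>4/\varepsilon^2$. This is the linear stability limit of the leapfrog method, and is the threshold obtained for $L=1$ by Roberts & Tweedie (1996b).

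### 3.2 Rates of convergence

Sets on which a chain sticks are a standard source of lower bounds (Andrieu et al., 2023). Inequality (4) supplies such sets for trajectories of any length.

**Proposition 4.** *Assume case (ii) of Proposition 1, or case (iii) with $\Psi$ of bounded support.*

*(a) There are constants $B\ge1$, $c$ and $C$ with the following property. Let $S_t=\{x:G(x)\ge B,\ g(x)\ge t\}$. For every initial distribution $\mu\le M\pi$, every $t>0$ and every $n\ge1$,*

$$
\|\mu P^n-\pi\|_{TV}\ge\pi(S_t)-\mu(S_t)-CMn\,e^{-c\kappa(t)}. \tag{7}
$$

*(b) Suppose that $\{G\ge b\}$ has infinite Lebesgue measure for every $b$, as is automatic in case (ii). Then for $\pi$-almost every $x$,*

$$
\limsup_{n\to\infty}\,n^\gamma\|P^n(x,\cdot)-\pi\|_{TV}=\infty\qquad\text{for every }\gamma>0 .
$$

Call $\mu$ *regular* if it has a bounded density with compact support. For such $\mu$, and $K$ of order $\beta>1$, taking $t=(C\log n)^{1/\beta}$ with $C$ large in (7) gives

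$$
\|\mu P^n-\pi\|_{TV}\ge\pi\big\{G\ge B,\ g\ge(C\log n)^{1/\beta}\big\}-n^{-1} \tag{8}
$$

for all large $n$.

### 3.3 Illustrative examples

The first example shows that (8) can give the correct exponent.

**Proposition 5.** *Let $d=1$ and $H(x,p)=|x|^\alpha/\alpha+|p|^\beta/\beta$, where $\alpha,\beta>1$ and $(\alpha-1)(\beta-1)>1$. Set $\zeta=\alpha/\{\beta(\alpha-1)\}$, so that $0<\zeta<1$. For every $\varepsilon$, every $\Psi$ with $\Psi(1)>0$ and every regular $\mu$, there are $c$ and $C$ such that for all large $n$*

$$
\exp\{-C(\log n)^\zeta\}\le\|\mu P^n-\pi\|_{TV}\le\exp\{-c(\log n)^\zeta\}.
$$

*The lower bound holds for every $\Psi$.*

The second shows that the restriction on the step-size in Proposition 1(iii) cannot be removed.

**Proposition 6.** *Let $d=1$, $K(p)=p^2/2$, $L=2$ and*

$$
U(x)=\begin{cases}2x^2+x^3/3,&x\ge0,\\[2pt] x^2+2x+\tfrac23\{(1-2x)^{3/2}-1\},&x<0.\end{cases}
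$$

*Then $U$ is tame, twice continuously differentiable and strongly convex, and $G(x)\to\infty$ as $x\to+\infty$. Nevertheless, the chain with $\varepsilon=1$ is geometrically ergodic.*

From the right tail, the first leapfrog step overshoots far into the left tail, and the second returns almost exactly to the starting point. By Propositions 2 and 4, the same sampler has no polynomial rate at any step-size outside a finite set.

## 4. Examples

In Sections 4.2 and 4.3, $K$ is tame and of order $\beta>1$, and $\Psi$ has bounded support. The conclusions there hold for all but finitely many $\varepsilon$. Potentials are written up to an additive constant.

### 4.1 Heavy and light tails together

Let $U(u,v)=\log(1+u^2)+v^4$ on $\mathbb R^2$. Its gradient tends neither to zero nor to infinity, so Proposition 1 of LFR does not apply. A bound on $g$ bounds $v$, which gives Condition 1, and $U(u,0)=o(|u|)$. By Proposition 1(i), no choice of $K$, $\varepsilon$ and $\Psi$ gives a geometrically ergodic chain.

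### 4.2 Poisson regression

Take counts $y_i$, covariate vectors $w_i$ with $w_1\ne0$, and a standard Gaussian prior, so that

$$
U(x)=\sum_i\{\exp(w_i^Tx)-y_iw_i^Tx\}+\|x\|^2/2 .
$$

If $K$ is quadratic and some $v\ne0$ has $w_i^Tv\le0$ for all $i$, then $G$ is bounded along the ray through $v$. Results that require growth in every direction then say nothing.

By convexity, however, $g(x)\ge\{U(x)-U(0)\}/\|x\|$, which grows exponentially on the cone $\{w_1^Tx\ge\|w_1\|\|x\|/2\}$. Each set $\{G\ge b\}$ therefore has infinite volume. By Proposition 4 the sampler has no polynomial rate, whatever the data.

### 4.3 Neal's funnel

Let $v\sim N(0,9)$ and $z\mid v\sim N(0,e^vI_9)$ (Neal, 2003), so that

$$
U(z,v)=v^2/18+9v/2+e^{-v}\|z\|^2/2 .
$$

The gradient tends to zero along $\|z\|^2=e^v(9+2v/9)$ as $v\to\infty$. In the other direction, $g\ge e^{-v}\|z\|$ shows that $G\to\infty$ as $v\to-\infty$, uniformly over $1\le\|z\|\le2$. The tails are thus mixed, and Proposition 4(b) rules out every polynomial rate.

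For an explicit bound, consider the event $\{v\le-2\log t,\ 1\le e^{-v/2}\|z\|\le2\}$. On it $g\ge e^{|v|/2}\ge t$, so it lies in $S_t$ for large $t$. Its probability is a constant multiple of $\pi(v\le-2\log t)$. For regular $\mu$, inequality (8) now gives

$$
\|\mu P^n-\pi\|_{TV}\ge\exp\Big[-\Big\{\frac{2}{9\beta^2}+o(1)\Big\}(\log\log n)^2\Big].
$$

For the standard algorithm the constant is $1/18$.

## 5. Discussion

We have read the conjecture of LFR as saying that one unfavourable direction prevents geometric convergence. For heavy directions this holds under Condition 1. For stiff directions it can fail at a given step-size, but for tame energies satisfying Condition 2 it holds outside a finite set for each $L$.

Randomizing the step-size does not restore geometric ergodicity. The points at which acceptance vanishes in the proof of Proposition 1(iii) do not depend on $\varepsilon$ or $L$. By dominated convergence, that conclusion holds without exceptions when $(\varepsilon,L)$ is drawn at each iteration from a fixed distribution under which $\varepsilon$ has no atoms.

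The results on stiff targets also extend to dynamic implementations such as the No-U-Turn sampler with a maximum tree depth (Hoffman & Gelman, 2014). Let $\Phi$ denote one leapfrog step. Suppose that, after drawing its momentum, a sampler moves from $z=(x,p)$ to $\Phi^jz$ with probability $q_j(z)$, where $|j|\le L_{\max}$, and that this move preserves $\pi\otimes\nu$. Invariance forces $q_j(z)\le1\wedge\exp\{H(z)-H(\Phi^jz)\}$ almost everywhere. The probability of leaving $x$ is then at most $2\sum_{L\le L_{\max}}a_L(x)$ for almost every $x$. The proofs of Proposition 1(ii), (iii) and Proposition 4 use only such a bound and invariance, with $\{1,\dots,L_{\max}\}$ in place of the support of $\Psi$.

Some questions remain open. We have not shown that Condition 1 can be dropped for tame potentials, and we do not know how large the exceptional set of step-sizes can be without tameness. Proposition 2 does not locate the resonant step-sizes. Finally, our general results give necessary conditions only, and we do not claim that a bounded $G$ is sufficient.

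## References

Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

D'Acunto, D. (2000). Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.* **75**, 35–45.

Durmus, A., Moulines, É. & Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.* **48**, 3545–3564.

Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

Evans, L. C. (2010). *Partial Differential Equations*, 2nd edn. American Mathematical Society.

Gromov, M. & Milman, V. D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* **105**, 843–854.

Gruffaz, S., Kim, K., Guehtar, F., Duval-Decaix, H. & Trautmann, P. (2026). A theoretical comparison of No-U-Turn sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640.

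Hoffman, M. D. & Gelman, A. (2014). The No-U-Turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. *J. Mach. Learn. Res.* **15**, 1593–1623.

Jarner, S. F. & Tweedie, R. L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli* **9**, 559–578.

Kurdyka, K., Orro, P. & Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* **56**, 67–92.

Livingstone, S., Betancourt, M., Byrne, S. & Girolami, M. (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* **25**, 3109–3138.

Livingstone, S., Faulkner, M. F. & Roberts, G. O. (2019). Kinetic energy choice in Hamiltonian/hybrid Monte Carlo. *Biometrika* **106**, 303–319. arXiv:1706.02649.

Marsden, J. E. & West, M. (2001). Discrete mechanics and variational integrators. *Acta Numer.* **10**, 357–514.

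Meyn, S. P. & Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.* **31**, 705–767.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 113–162. Chapman & Hall/CRC.

Roberts, G. O. & Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**, 13–25.

Roberts, G. O. & Tweedie, R. L. (1996a). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* **83**, 95–110.

Roberts, G. O. & Tweedie, R. L. (1996b). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* **2**, 341–363.

Roberts, G. O. & Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* **38A**, 37–41.

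van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9**, 1051–1094.

## A. Proofs of propositions

### Proof of Proposition 1

**Part (i).** We show that geometric ergodicity forces an exponential moment. Jarner & Tweedie (2003) prove this for chains with uniformly tight increments, which ours need not have. We instead derive it from a spectral gap, an idea that goes back to Gromov & Milman (1983).

If a reversible chain is geometrically ergodic, there is a $\gamma>0$ such that

$$
\gamma\operatorname{var}_\pi(f)\le\tfrac12\iint\{f(y)-f(x)\}^2\,\pi(dx)P(x,dy)
$$

for all $f\in L^2(\pi)$ (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001). Take $f(x)=\exp\{s(\|x\|\wedge N)\}$ with $0<s\le1/4$. Then $|f(y)-f(x)|\le\{f(x)\vee f(y)\}(1\wedge s\|y-x\|)$. By reversibility, for every $t$,

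$$
\gamma\operatorname{var}_\pi(f)\le\chi_t(s)\,\pi(f^2)+\int_{\{g>t\}}f^2\,d\pi,\qquad 
\chi_t(s)=\sup_{g(x)\le t}\int(1\wedge s\|y-x\|)^2P(x,dy). \tag{9}
$$

Let $\lambda(x)=\min_{\|y-x\|\le1}g(y)$. Multiply the inequality of Lemma B6 by $f(x)^2$, use $f(x)^2\le f(u)^2e^{\|u-x\|/2}$, and integrate over $\{g>t\}$. This gives

$$
\int_{\{g>t\}}f^2\,d\pi\le C\pi(f^2)\sup_{g(x)>t}e^{-\lambda(x)},
$$

where $C$ does not depend on $s$, $N$ or $t$. By Condition 1, a bound on $\lambda(x)$ implies a bound on $g(x)$, so the supremum tends to zero as $t\to\infty$. Fix $t$ so that the right side is at most $\gamma\pi(f^2)/4$.

Iterating Condition 1 shows that it holds with any finite radius in place of $1$. Induction along (1) then shows that bounds on $g(x_0)$, $\|p_0\|$ and $L$ imply a bound on $\|x_L-x_0\|$. The increments of the chain from $\{g\le t\}$ are therefore uniformly tight, and $\chi_t(s)\to0$ as $s\to0$. Fix $s$ with $\chi_t(s)\le\gamma/4$.

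Now (9) gives $\pi(f^2)\le2\pi(f)^2$. Choose $R$ with $\pi(\|x\|>R)\le1/8$. By the Cauchy–Schwarz inequality,

$$
\pi(f)\le e^{sR}+\{\pi(f^2)/8\}^{1/2}\le e^{sR}+\pi(f)/2 .
$$

Letting $N\to\infty$ shows that $\int e^{s\|u\|-U(u)}du<\infty$. A second use of Lemma B6 gives $e^{s\|x\|-U(x)}\le C\int e^{s\|u\|-U(u)}du$ for all $x$. Hence $U(x)\ge s\|x\|-C$, contrary to the hypothesis.

**Parts (ii) and (iii).** In both cases $G$ is unbounded. For each integer $k\ge1$, the set $E$ of Lemma B5 with $A=B=k$ is therefore non-empty. Choose $y_k$ in it and write $g_k=g(y_k)$, so that

$$
G(y_k)\ge k,\qquad \kappa(g_k)>k\{1+U(y_k)\}.
$$

Fix $L$ in the support of $\Psi$. For large $k$, Lemma B4 shows that every trajectory from $y_k$ with $\|p_0\|<cg_k$ has $\|p_L\|\ge cg_k$. Using $1\wedge e^u\le e^{u/2}$, $U(x_L)\ge0$ and Lemma B2, we find a $c'>0$ such that

$$
a_L(y_k)\le\nu(\|p\|\ge cg_k)+Ce^{U(y_k)/2-c'\kappa(g_k)}\int e^{-K(p)/2}dp\le Ce^{U(y_k)/2-c'\kappa(g_k)} .
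$$

The right side tends to zero as $k\to\infty$. By dominated convergence $a(y_k)\to0$, and (2) completes the proof. ∎

### Proof of Proposition 2

We use the following standard facts (van den Dries, 1998, Chapters 1, 3, 4, 6 and 7).

- **(F1)** Sets defined from tame sets by Boolean operations and quantifiers over real variables are tame. In particular, derivatives of tame functions are tame, and so is $\psi$.
- **(F2)** For any tame family of subsets of $\mathbb R$, there is an $N$ such that each member is a union of at most $N$ points and intervals.
- **(F3)** A tame real function on a half-line is eventually monotone.
- **(F4)** A tame family of non-empty sets has a tame selection.
- **(F5)** A tame map on $(0,\infty)^2$ is $C^1$ outside a relatively closed tame set $\Gamma$ of dimension at most one. The section $\{r:(r,\varepsilon)\in\Gamma\}$ is finite for all but finitely many $\varepsilon$.

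*Step 1: a smooth family of trajectories.* For $r,\varepsilon>0$, consider the $L$-step trajectories with step-size $\varepsilon$ that satisfy $\max_j\|p_{j+1/2}\|=r$ and $\|x_0\|\le\psi(r)$. They form a compact set. Let $\omega(r,\varepsilon)$ be the minimum of $(\|p_0\|\vee\|p_L\|)/r$ over this set, with $\omega=1$ if the set is empty. The function $\omega$ is tame. By (F3), the set of resonant step-sizes is

$$
\mathcal R=\{\varepsilon>0:\omega(r,\varepsilon)\to0\text{ as }r\to\infty\},
$$

which is tame. Suppose that it is infinite. By (F2) it contains an interval, so it is uncountable.

By (F4), choose a tame map $Z(r,\varepsilon)$ that is a minimizing trajectory where $\omega<1$ and is zero elsewhere. Let $\Gamma$ be the set given by (F5) for $Z$. All but finitely many points of $\mathcal R$ belong to one of the tame sets

$$
\{\varepsilon\in\mathcal R:\ \omega(r,\varepsilon)<1\text{ and }(r,\varepsilon)\notin\Gamma\text{ for all }r>n\},\qquad n=1,2,\dots
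$$

One of these sets, say that with $n=n_0$, is infinite and so contains a bounded open interval $J$. On $\Omega=(n_0,\infty)\times J$, the map $Z$ is a $C^1$ family of trajectories. By (1), Lemma B2 and $U,K\ge0$, it satisfies

$$
\|x_0\|\vee\|x_L\|\le C\psi(r),\qquad \|p_0\|\vee\|p_L\|=r\,\omega(r,\varepsilon),\qquad \mathcal E(r,\varepsilon)\ge c\kappa(r)-C, \tag{10}
$$

with constants that are uniform on $\Omega$.

*Step 2: two uniform bounds.* Let $h$ be a coordinate of $x_0$ or $x_L$, viewed as a function on $\Omega$. Let $\Sigma\subset\Omega$ be a closed segment parallel to an axis. By (F2), the subset of $\Sigma$ on which the derivative of $h$ along $\Sigma$ is positive has at most $N_1$ components, where $N_1$ does not depend on $\Sigma$. The same holds where the derivative is negative. Hence

$$
\int_\Sigma|dh|\le4N_1\sup_\Sigma|h| . \tag{11}
$$

Next let $J_{\tau,n}=\{\varepsilon\in J:\omega(r,\varepsilon)\le\tau\text{ for all }r\ge n\}$. These sets form a tame family in the real parameters $(\tau,n)$, so each has at most $N_2$ components. For fixed $\tau>0$ they increase to $J$ as $n\to\infty$. Thus for some $n>n_0$ the set $J_{\tau,n}$ has measure greater than $|J|/2$. It then contains a closed interval $I$ of length $\ell=|J|/(2N_2)$. Although $n$ and $I$ depend on $\tau$, the length $\ell$ does not.

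*Step 3: integration around a rectangle.* For $r>n$, integrate (5) anticlockwise around the boundary of $[n,r]\times I$. Since $\oint d\mathcal A=0$,

$$
\int_I\mathcal E(r,\varepsilon)\,d\varepsilon=\int_I\mathcal E(n,\varepsilon)\,d\varepsilon+\oint(p_L^T\,dx_L-p_0^T\,dx_0).
$$

On this rectangle, (10) bounds the end momenta by $\tau r$ and the end positions by $C\psi(r)$. By (11), the contour integral is at most $C_1\tau r\psi(r)=C_1\tau\kappa(r)$, where $C_1$ does not depend on $\tau$, $n$ or $r$. Therefore

$$
\ell\{c\kappa(r)-C\}\le\int_I\mathcal E(n,\varepsilon)\,d\varepsilon+C_1\tau\kappa(r).
$$

Dividing by $\kappa(r)$ and letting $r\to\infty$ gives $c\ell\le C_1\tau$. Since $\tau>0$ was arbitrary, this is a contradiction. ∎

### Proof of Proposition 3

Since $\psi_-$ is finite and nondecreasing, (6) forces $g(x)\to\infty$ as $\|x\|\to\infty$. For $R'\ge R$ put $S=\{\|x\|\ge R'\}$ and $t=(\varepsilon/2-\delta)\inf_Sg$.

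By Lemma B3, every trajectory from $S$ has an end point in $W=S\times\{\|p\|\ge t\}$. Then (3) gives $\int_Sa\,d\pi\le2\pi(S)\nu(\|p\|\ge t)$, so $\inf a\le2\nu(\|p\|\ge t)$. Let $R'\to\infty$ and use (2). ∎

### Proof of Proposition 4

**Part (a).** By Lemma B4, inequality (4) holds with the same $B\ge1$ and $c$ for every $L$ in the support of $\Psi$. From (3) and Lemma B2,

$$
\int_{S_t}a\,d\pi\le2\nu(\|p\|\ge ct)\le Ce^{-c'\kappa(t)} .
$$

Invariance gives $\mu P^k\le M\pi$ for all $k$. It also shows that the equilibrium flows into and out of $S_t$ are equal. Hence

$$
\mu P^{k+1}(S_t)-\mu P^k(S_t)\le M\int_{S_t^c}\pi(dx)P(x,S_t)=M\int_{S_t}\pi(dx)P(x,S_t^c)\le M\int_{S_t}a\,d\pi .
$$

Summing over $k<n$ proves (7).

**Part (b).** Suppose the claim fails. Then there are $\gamma>0$, $C<\infty$ and a bounded set $F$ with $\pi(F)>0$ such that $\|P^n(x,\cdot)-\pi\|_{TV}\le Cn^{-\gamma}$ for all $x\in F$ and $n\ge1$.

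Apply (7) with $\mu=\pi(\cdot\mid F)$ and $n=\lceil e^{c\kappa(t)/2}\rceil$. For large $t$ we have $\mu(S_t)=0$, so $\pi(S_t)\le Ce^{-2\theta\kappa(t)}$ for some $\theta\in(0,1]$. Consequently

$$
\int_{\{G\ge B\}}\exp[\theta\kappa\{g(x)\}-U(x)]\,dx<\infty .
$$

Let $E$ be the set of Lemma B5 with this $B$ and $A=2/\theta$. On $E$ the integrand is at least $e^{\theta\kappa(g)/2}\ge e^{\theta g/2}$. Thus $E$ has finite Lebesgue measure and $\int_Eg^{2d}dx<\infty$. By Lemma B5, $\{G\ge b\}\subset E$ for large $b$, which contradicts the hypothesis. ∎

### Proof of Proposition 5

Case (ii) of Proposition 1 holds, and $S_t=\{|x|\ge t^{1/(\alpha-1)}\}$ for large $t$. Hence $\pi(S_t)\ge\exp\{-Ct^{\alpha/(\alpha-1)}\}$, and the lower bound follows from (8) because $\zeta<1$.

For the upper bound let $R\ge1$, $|x|\le R$ and $y\in[2R,3R]$. One leapfrog step takes $x$ to $y$ when

$$
p_0=\{(y-x)/\varepsilon\}^{1/(\beta-1)}+\varepsilon U'(x)/2 .
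$$

Since $1/(\beta-1)<\alpha-1$, both $|p_0|$ and $|p_1|$ are at most $CR^{\alpha-1}$. Also $U(y)\le CR^{\beta(\alpha-1)}$ and $dp_0/dy\ge c/R$. The density of an accepted move from $x$ to $y$ is therefore at least

$$
c\,\Psi(1)\min\{e^{-K(p_0)},e^{-U(y)-K(p_1)}\}\frac{dp_0}{dy}\ge\delta_R,\qquad \delta_R=\exp\{-CR^{\beta(\alpha-1)}\}.
$$

Couple two chains started from $\mu\le M\pi$ and from $\pi$, so that they merge with probability $\delta_R$ whenever both lie in $[-R,R]$. Among the first $n$ times, the expected number at which either chain lies outside this interval is at most $(M+1)n\,\pi(|x|>R)$. Markov's inequality and the coupling inequality give

$$
\|\mu P^n-\pi\|_{TV}\le2(M+1)\pi(|x|>R)+(1-\delta_R)^{n/2}.
$$

Choose $R$ so that $\delta_R=n^{-1/2}$, and use $\pi(|x|>R)\le Ce^{-cR^\alpha}$. ∎

### Proof of Proposition 6

Put $m(x)=x-U'(x)/2$. Then

$$
m(x)=\{1-(1+x)^2\}/2\quad(x\ge0),\qquad m(x)=(1-2x)^{1/2}-1\quad(x<0).
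$$

This is a $C^1$ bijection of $\mathbb R$ with $m'<0$ and $m\{m(x)\}=x$. In particular $U''=2-2m'>2$. The function $U$ is semialgebraic, hence tame, and has minimum $U(0)=0$. Since $U'(x)=4x+x^2$ for $x\ge0$, we have $G(x)\to\infty$ as $x\to+\infty$.

Starting from $(x,p)$ with $\varepsilon=1$, equations (1) give

$$
x_1=m(x)+p,\qquad y=x_2=2m\{m(x)+p\}-x,\qquad p_2=m(y)-m(x)-p .
$$

Thus $p=m\{(x+y)/2\}-m(x)$, and accepted moves have a density that is positive and continuous in $(x,y)$. The chain is therefore irreducible and aperiodic, and compact sets are small.

Fix $p\ne0$ and let $\Delta=U(y)-U(x)$. As $x\to+\infty$,

$$
y=2\{(1+x)^2-2p\}^{1/2}-2-x=x-\frac{2p}{1+x}+O(x^{-3}),\qquad p_2\to p,\qquad \Delta\sim-2px .
$$

As $x\to-\infty$, with $u=(1-2x)^{1/2}$,

$$
y=x-2up-p^2,\qquad p_2=(u^2+4up+2p^2)^{1/2}-u-p\to p,\qquad \Delta\sim-4upx .
$$

In both tails $p_2$ stays bounded, $\Delta\to-\infty$ if $px>0$, and $\Delta\to+\infty$ if $px<0$.

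Let $V=e^{U/2}$, and let $b(x,p)=1\wedge\exp\{-\Delta+(p^2-p_2^2)/2\}$ be the acceptance probability. Then

$$
\frac{PV(x)}{V(x)}=1+\int b(x,p)\,(e^{\Delta/2}-1)\,\nu(dp).
$$

The integrand lies between $-1$ and $e^{p^2/4}$, which is $\nu$-integrable. It tends to $-1$ when $px>0$ and to $0$ when $px<0$. Hence $PV/V$ is bounded and tends to $1/2$ as $|x|\to\infty$.

It follows that $PV\le\tfrac34V+C\,1_F$ for a compact set $F$. For an irreducible aperiodic chain with $F$ small, this drift condition implies geometric ergodicity (Meyn & Tweedie, 1993, Theorem 15.0.1). ∎

## B. Technical results

The penalized minimizations in Lemmas B1 and B6 follow Ekeland (1974).

**Lemma B1.** *If $F$ is $C^1$ and $\|\nabla F\|\ge\lambda\ge0$ on the closed ball of radius $R$ about $x$, then the minimum of $F$ over this ball is at most $F(x)-\lambda R$.*

*Proof.* We may assume $\lambda>0$. For $0<\lambda'<\lambda$, let $y$ minimize $F(y)+\lambda'\|y-x\|$ over the ball. An interior minimizer would have $\|\nabla F(y)\|\le\lambda'$, so $y$ lies on the boundary. Hence $F(y)+\lambda'R\le F(x)$. Let $\lambda'\to\lambda$. ∎

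**Lemma B2.** *Under Condition 2,*

$$
\psi(2\|p\|)\le D\{1+\|\nabla K(p)\|\}\le D\psi(\|p\|). \tag{12}
$$

*Hence, for each $\delta>0$, the ratios $\psi(\delta s)/\psi(s)$ and $\kappa(\delta s)/\kappa(s)$ are bounded away from zero and infinity. If in addition $\nabla K$ is unbounded, then*

$$
K(p)\ge c\kappa(\|p\|)-C,\qquad \nu(\|p\|\ge s)\le Ce^{-c\kappa(s)},\qquad \int e^{-K(p)/2}dp<\infty .
$$

*Proof.* Inequality (12) follows from Condition 2 by maximizing over $q$. The statement about ratios follows by iterating it, since $\psi$ is nondecreasing.

Suppose $\nabla K$ is unbounded, so that $\psi(s)\to\infty$. If $\|q-p\|\le\|p\|/2$, then $2\|q\|\ge\|p\|$. By (12), $\|\nabla K(q)\|\ge\psi(\|p\|)/D-1$, which is at least $\psi(\|p\|)/(2D)$ for large $\|p\|$. Lemma B1 and $K\ge0$ give $K(p)\ge\kappa(\|p\|)/(4D)$ for large $\|p\|$. The other two bounds follow because $\kappa$ is increasing and $\kappa(s)\ge s$. ∎

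**Lemma B3.** *Assume (6), and consider a trajectory of any length $L$ with $\|x_0\|\ge R$. If $j$ maximizes $\|x_j\|$, then $j\in\{0,L\}$ and $\|p_j\|\ge(\varepsilon/2-\delta)g(x_j)$. Moreover,*

$$
\|p_0\|\vee\|p_L\|\ge(\varepsilon/2-\delta)g(x_0).
$$

*Proof.* For each $i$,

$$
\varepsilon\|\nabla K(p_{i+1/2})\|=\|x_{i+1}-x_i\|\le2\|x_j\|<\varepsilon\psi_-\{\delta g(x_j)\}.
$$

By the definition of $\psi_-$, it follows that $\|p_{i+1/2}\|<\delta g(x_j)$ for all $i$. If $0<j<L$, then $\varepsilon g(x_j)=\|p_{j-1/2}-p_{j+1/2}\|<2\delta g(x_j)$, which is impossible. So $j\in\{0,L\}$.

The momentum $p_j$ differs from the adjacent half-step momentum by a vector of length $\varepsilon g(x_j)/2$. This gives $\|p_j\|\ge(\varepsilon/2-\delta)g(x_j)$. Finally, with $M=\|p_0\|\vee\|p_L\|$,

$$
\frac{\varepsilon}{2}g(x_0)\le\|p_0\|+\|p_{1/2}\|\le M+\delta g(x_j)\le M+\frac{\delta M}{\varepsilon/2-\delta}=\frac{(\varepsilon/2)M}{\varepsilon/2-\delta},
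$$

which is the last claim. ∎

**Lemma B4.** *In cases (ii) and (iii) of Proposition 1, for each $L$ in the support of $\Psi$ there are $B$ and $c$ such that every $L$-step trajectory satisfies (4). In case (ii) these constants do not depend on $L$.*

*Proof.* By Lemma B2 there is a $c_0>0$ such that, for all $x$,

$$
\psi\{\varepsilon g(x)/4\}\ge c_0\psi\{g(x)\}\ge c_0(1+\|x\|)G(x). \tag{13}
$$

In case (ii), note that $\psi_-\ge\psi/D-1$ by (12). Hence (6) holds with $\delta=\varepsilon/4$ and some $R$. Take $B>\max_{\|x\|\le R}G(x)$ and apply Lemma B3.

In case (iii), non-resonance provides an $\eta>0$ such that $\|p_0\|\vee\|p_L\|\ge\eta r$ whenever $r=\max_j\|p_{j+1/2}\|\ge1/\eta$ and $\|x_0\|\le\psi(r)$. Take $B$ with $c_0B>\psi(1/\eta)$, and let $G(x_0)\ge B$. If $\|p_0\|\ge\varepsilon g(x_0)/4$, there is nothing to prove. Otherwise $r\ge\|p_{1/2}\|\ge\varepsilon g(x_0)/4$, and (13) gives

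$$
\psi(r)>\psi(1/\eta)(1+\|x_0\|).
$$

Thus $r>1/\eta$ and $\psi(r)\ge\|x_0\|$, so $\|p_0\|\vee\|p_L\|\ge\eta\varepsilon g(x_0)/4$. ∎

**Lemma B5.** *Assume Condition 2, let $A,B\ge1$, and set*

$$
E=\{x:\ G(x)\ge B,\ \kappa(g(x))>A(1+U(x))\}.
$$

*If $\int_Eg^{2d}dx<\infty$, then $G$ is bounded outside $E$.*

*Proof.* The function $\kappa$ is an increasing homeomorphism of $[0,\infty)$. For $u\ge1$ put $h(u)=\psi\{\kappa^{-1}(u)\}=u/\kappa^{-1}(u)$. For $v>u\ge1$, these two expressions give

$$
0\le h(v)-h(u)\le(v-u)/\kappa^{-1}(v).
$$

Let $\sigma(x)=\kappa^{-1}\{1+U(x)\}$, which is at least $\kappa^{-1}(1)>0$. Then $\psi(\sigma)=h(1+U)$ is locally Lipschitz, and its gradient has norm at most $g/\sigma$ almost everywhere. Define

$$
w(x)=\max\big[\psi\{\sigma(x)\},\ B'(1+\|x\|)\big],\qquad B'=D(B+1).
$$

Suppose that $\psi(\sigma)>B'(1+\|x\|)$ and $g>A\sigma$ at a point $x$. Then $\psi(g)>B'(1+\|x\|)$, so $G(x)\ge B$ by (12). Also $\kappa(g)>A\sigma\psi(\sigma)=A(1+U)$. Hence $x\in E$. It follows that, almost everywhere,

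$$
\|\nabla w\|\le A+B'+g\,1_E/\kappa^{-1}(1).
$$

Morrey's inequality with exponent $2d$ (Evans, 2010, Section 5.6.2) states that, for $\|x\|\le R$,

$$
|w(x)-w(0)|\le C_dR^{1/2}\Big(\int_{\|y\|\le2R}\|\nabla w(y)\|^{2d}dy\Big)^{1/(2d)}.
$$

By hypothesis the right side is at most $CR^{1/2}(R^{1/2}+1)$. Therefore $\psi\{\sigma(x)\}\le w(x)\le C(1+\|x\|)$.

Now let $x\notin E$ satisfy $G(x)\ge B$. Then $\kappa(g)\le A\kappa(\sigma)\le\kappa(A\sigma)$, so $g\le A\sigma$. By Lemma B2,

$$
\|\nabla K\circ\nabla U(x)\|\le\psi(A\sigma)\le C\psi(\sigma)\le C(1+\|x\|),
$$

as required. ∎

**Lemma B6.** *Assume Condition 1, and let $\lambda(x)=\min_{\|y-x\|\le1}g(y)$. There is a $C$ such that, for all $x$,*

$$
e^{-U(x)}\le Ce^{-\lambda(x)}\int e^{-\|u-x\|-U(u)}du .
$$

*Proof.* Since $U\ge0$, the function $U(z)+\|z-x\|$ attains its minimum at some $z$, and there $g(z)\le1$. By Lemma B1, some $y$ with $\|y-x\|\le1$ has $U(y)\le U(x)-\lambda(x)$. Hence

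$$
U(z)+\|z-x\|\le U(x)-\lambda(x)+1 .
$$

By Condition 1, $g$ is bounded on the unit ball about $z$ by a constant that does not depend on $x$. On that ball, therefore, $U(u)+\|u-x\|\le U(x)-\lambda(x)+C$. Restricting the integral to this ball proves the claim. ∎
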